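\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defin}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\T}{\mathsf T}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Condition number and dimension multiply in composite sampling\\ under a log-Sobolev inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove lower bounds for sampling from $\pi\propto e^{-f-g}$ on $\R^d$ when $f$ is $\beta$-smooth and fully known, and $g$ is accessed only through a restricted Gaussian oracle (RGO). Let $\pi$ satisfy a log-Sobolev inequality with constant $1/\alpha$, and let $\kappa:=\beta/\alpha$ and $d$ both exceed a fixed power of $\log(\kappa d)$. For convex $g$, Liu and Chewi obtained the rate $\widetilde{\mathcal O}(\kappa\sqrt d)$. We show that every algorithm needs $\widetilde\Omega(\kappa d^{1/3})$ calls, even given the mode and a warm start. We then strengthen the oracle so that it samples anisotropic quadratic tilts of $e^{-g}$, as a proximal Newton sampler would require. In this model $\widetilde\Omega(\kappa d^{1/4})$ calls are needed, and $\widetilde\Omega(d^{1/4})$ calls are needed already for well-conditioned log-concave targets at small constant accuracy. Finally, if $g$ is only $\beta\sqrt d$-weakly convex, the warm-start complexity for both oracles is $\widetilde\Theta(\kappa\sqrt d)$, so the Liu--Chewi algorithm is optimal on that class. For convex $g$, a gap remains in the exponent of $d$.
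\end{abstract}

\section{Introduction}

In composite optimization, adding a convex term with a computable proximal map costs nothing. The proximal gradient method minimizes $f+g$ at the rate at which gradient descent minimizes the smooth term $f$, and proximal Newton methods \cite{LSS14} do better still when the proximal map is available in every Euclidean metric.

For sampling from $\pi\propto e^{-f-g}$, the role of the proximal map is played by the restricted Gaussian oracle of \cite{LST21}, which draws from
\[
\mathrm{RGO}_{g,h,y}(x)\propto\exp\Bigl(-g(x)-\frac1{2h}\,\|x-y\|^2\Bigr)\,.
\]
Liu and Chewi \cite{LC26} built a proximal gradient sampler on this oracle. For convex $g$ it makes $\widetilde{\mathcal O}(\kappa\sqrt d)$ calls if $\pi$ is strongly log-concave, and they extended this rate to targets satisfying a log-Sobolev inequality (LSI). The rate was at that time comparable to the rates for $g=0$. Since then, the case $g=0$ has been solved with subpolynomial dependence on $d$, first for well-conditioned log-concave targets \cite{OAI26} and then under an LSI \cite{Guo26}. This raises a question.
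\begin{center}
\emph{Can the composite rate catch up, either with the RGO or with its second-order analogue?}
\end{center}

\subsection{Contributions}

We show that it cannot. Under an LSI and for convex $g$, every algorithm needs $\widetilde\Omega(\kappa d^{1/3})$ RGO calls. The two factors multiply, which excludes rates of the forms $\kappa d^{o(1)}$, $\widetilde{\mathcal O}(\kappa+\mathrm{poly}(d))$ and $\kappa^{1-c}\,\mathrm{poly}(d)$. The algorithm may choose centers and step sizes adaptively, and may evaluate $f$ as often as it likes.

The obstruction survives a much stronger oracle. The \emph{quadratic tilt oracle} (QTO) samples from $e^{-g}$ tilted by an anisotropic quadratic. It solves every problem with quadratic $f$ in one call, and it implements every proximal Newton proposal. We show that $\widetilde\Omega(\kappa d^{1/4})$ calls to it are necessary. We also prove a QTO lower bound that is polynomial in $d$ for well-conditioned log-concave targets.

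As $g$ is allowed more negative curvature, both lower bounds increase, and they reach $\kappa\sqrt d$ when $g$ is $\beta\sqrt d$-weakly convex. We check that the algorithm of \cite{LC26} keeps its rate up to this point. On this class it is therefore optimal up to logarithms, even among second-order methods. Table~\ref{tab} collects the results.

\begin{table}[ht]
\centering\small
\caption{Complexity at constant accuracy from a warm start, up to logarithmic factors. The lower bounds in rows 2--4 assume $\min(\kappa,d)\ge\mathrm{polylog}(\kappa d)$.}\label{tab}
\begin{tabular}{lllll}
\toprule
Target & Term $g$ & Oracle & Upper bound & Lower bound\\
\midrule
LSI & $0$ & $\nabla f$ & $\kappa\,(\kappa d)^{o(1)}$ \cite{Guo26} & $\kappa$ \cite{ZS26}\\
LSI & convex & RGO & $\kappa\sqrt d$ \cite{LC26}, Prop.~\ref{prop:upper} & $\kappa d^{1/3}$ (Thm.~\ref{thm:main})\\
LSI & convex & QTO & $\kappa\sqrt d$ \cite{LC26}, Prop.~\ref{prop:upper} & $\kappa d^{1/4}$ (Thm.~\ref{thm:main})\\
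LSI & $\beta\sqrt d$-weakly convex & either & $\kappa\sqrt d$ (Prop.~\ref{prop:upper}) & $\kappa\sqrt d$ (Thm.~\ref{thm:weak})\\
well-conditioned & convex & QTO & $\sqrt d$ \cite{LC26} & $d^{1/4}$ (Thm.~\ref{thm:slc})\\
\bottomrule
\end{tabular}
\end{table}

The proofs rest on a strongly log-concave measure that is almost singular to \emph{every} Gaussian whose covariance has large trace and bounded norm (Theorem~\ref{thm:gate}). We hide a potential well in $g$, inside the region that this measure occupies. A wide query misses the region and so learns nothing. A narrow query inspects only one of about $\kappa$ possible positions of the well, and learns little even when it picks the right one.

\subsection{Other related works}

\paragraph{Composite sampling}
RGO-based samplers with linear dependence on $d$ appear in \cite{LST21,Mou22}, and \cite{FYC23} obtained $\sqrt d$ for semi-smooth $g$. Our upper bound uses the convergence theory of \cite{CCSW22}. When $e^{-g}$ is a prior, the RGO is its denoising posterior, which is the primitive of plug-and-play samplers such as \cite{XC24}. Cryptographic hardness of posterior sampling for general priors is shown in \cite{Gup24}. Our bounds are unconditional and hold for convex $g$.

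\paragraph{Query lower bounds}
The published lower bounds closest to ours concern first-order oracles \cite{Che23,ZS26}, and they are subpolynomial in $d$ at constant $\kappa$. Zhou and Suzuki \cite{ZS26} prove an $\Omega(\kappa)$ bound under an LSI by hiding mass in a spherical cap. They also prove a superpolylogarithmic bound in $d$ using high-degree Gaussian fields and smooth gates. We use both the hidden well and the gate on a Gaussian field. What we add is a gate that stays closed for all wide Gaussians at once, so that the cost of searching for the well is multiplied by the cost of recognizing it. Oscillatory perturbations of a Gaussian were used in \cite{Che21} to lower bound the mixing time of MALA. Bounding the information gained per noisy query is standard; see \cite{CBL22} for its use in sampling.

\section{Preliminaries}

Throughout, $c,C>0$ are universal constants that may change from line to line, and $\|\cdot\|$ denotes the Euclidean or operator norm.

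\subsection{Functional inequalities}

We say that $\pi$ satisfies $\mathrm{LSI}(1/\alpha)$ if $\operatorname{ent}_\pi(\phi^2)\le\frac2\alpha\,\E_\pi\|\nabla\phi\|^2$ for all smooth $\phi$. This implies the Poincar\'e inequality $\mathrm{PI}(1/\alpha)$, namely $\operatorname{var}_\pi\phi\le\frac1\alpha\,\E_\pi\|\nabla\phi\|^2$. We use three standard facts \cite{BGL14}.
\begin{itemize}
\item An $\alpha$-strongly log-concave measure satisfies $\mathrm{LSI}(1/\alpha)$.
\item Under $\mathrm{LSI}(1/\alpha)$, an $L$-Lipschitz $\phi$ satisfies $\log\E e^{\phi-\E\phi}\le L^2/(2\alpha)$ (Herbst).
\item Reweighting by $e^\Psi$, with $0\le\Psi\le K$, multiplies the LSI constant by at most $e^K$ (Holley--Stroock).
\end{itemize}
A law $\pi_0$ is \emph{$M$-warm} for $\pi$ if $\pi_0\le M\pi$. A function $g$ is \emph{$\rho$-weakly convex} if $g+\frac\rho2\|\cdot\|^2$ is convex.

\subsection{Oracles and samplers}

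Let $\alpha_f\in\R$ be the largest number for which $f-\frac{\alpha_f}2\|\cdot\|^2$ is convex.

\begin{defin}[Quadratic tilt oracle]
Given $v\in\R^d$ and a symmetric matrix $H\succeq(\alpha_f\wedge0)\,I$, the QTO returns a fresh sample from the density proportional to
\[
\exp\bigl(-g(x)-\tfrac12\,x^\T Hx+\ip vx\bigr)\,,
\]
whenever this function is integrable. The RGO is the special case $H=h^{-1}I$ with $h>0$.
\end{defin}

In particular, $H=\nabla^2f(y)+h^{-1}I$ is allowed for all $y$ and all $h\in(0,\infty]$.

\begin{defin}[Sampler]
An $\varepsilon$-sampler for a class of pairs $(f,g)$ is a randomized adaptive algorithm whose output is within $\varepsilon$ of $\pi$ in total variation for every pair in the class. It is given complete descriptions of $f$ and of an $11$-warm law, as well as the minimizer $x_*$ of $f+g$. It has no other access to $g$ than the oracle. Its \emph{cost} is the supremum over the class of its expected number of oracle calls.
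\end{defin}

\section{Main results}

To treat the two oracles together, we set
\[
p:=3\ \text{ for the RGO}\,,\qquad p:=4\ \text{ for the QTO}\,.
\]

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that the following holds. Let $\kappa:=\beta/\alpha\ge3$, and suppose that $\min(\kappa,d)\ge C\log^C(\kappa d)$. Consider the pairs for which $f$ is $\beta$-smooth, $g$ is convex, and $\pi$ satisfies $\mathrm{LSI}(1/\alpha)$. Every $\frac1{10}$-sampler for this class has cost at least
\[
\frac{\kappa\,d^{1/p}}{C\log^C(\kappa d)}\,.
\]
\end{theorem}

\begin{remark}
We comment on the scope of the theorem.
\begin{itemize}
\item The hard instances share one function $f$, which is not convex. They have $x_*=0$ and $\frac\beta4I\preceq\nabla^2g\preceq\beta I$.
\item Since $g$ is smooth, exact gradients of $g$ would solve these instances in $\kappa\,(\kappa d)^{o(1)}$ queries \cite{Guo26}. So both sampling oracles can be polynomially weaker than a gradient oracle.
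\item The extension to LSI targets in \cite[Theorem~3.3]{LC26} also assumes proximal maps of $g$ and $f+g$. Our samplers do not have these. Proposition~\ref{prop:upper} shows that the rate $\kappa\sqrt d$ does not need them from a warm start, so our upper and lower bounds refer to the same model.
\end{itemize}
\end{remark}

\paragraph{Extensions to other settings}
Our first extension lies within the class of the main theorem of \cite{LC26}.

\begin{theorem}\label{thm:slc}
There are universal constants $\varepsilon_0,c>0$ such that the following holds for all sufficiently large $d$. Every $\varepsilon_0$-sampler for the pairs with $\frac18I\preceq\nabla^2f,\nabla^2g\preceq I$ has cost at least $c\,d^{1/p}/\log^3d$.
\end{theorem}

The second extension relaxes the convexity of $g$.

\begin{theorem}\label{thm:weak}
Let $\kappa$ and $d$ be as in Theorem~\ref{thm:main}, and let $\beta\le\rho\le\beta\sqrt d$. Consider the pairs for which $f$ is convex and $\beta$-smooth, $g$ is $\rho$-weakly convex, and $\pi$ satisfies $\mathrm{LSI}(1/\alpha)$. Every $\frac1{10}$-sampler for this class has cost at least
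\[
\frac{\kappa\,d^{1/p}\,(\rho/\beta)^{1-2/p}}{C\log^C(\kappa d)}\,.
\]
At $\rho=\beta\sqrt d$, this is $\widetilde\Omega(\kappa\sqrt d)$ for both oracles.
\end{theorem}

The matching upper bound comes from the algorithm of \cite{LC26}.

\begin{prop}\label{prop:upper}
Let $f$ be $\beta$-smooth, let $g$ be $\rho$-weakly convex with $\rho\ge0$, and let $\pi$ satisfy $\mathrm{PI}(1/\alpha)$ with $\alpha\le\beta$. Let $\varepsilon\in(0,\frac12)$. Started from an $M$-warm law with suitable parameters, Algorithm~1 of \cite{LC26} reaches total variation error $\varepsilon$ using
\[
\frac{\beta\sqrt d+\rho}\alpha\,\mathrm{polylog}\Bigl(\frac{dM(\beta+\rho)}{\alpha\varepsilon}\Bigr)
\]
evaluations of $f$, $\nabla f$ and the RGO for $g$.
\end{prop}

These four statements are proved in \S\ref{sec:proof}.

\section{A measure that wide Gaussians cannot reach}\label{sec:gate}

We state the main construction separately, since it does not refer to any oracle. From now on, $C_0$ is a sufficiently large universal constant. The constants $c,C$ inside the proofs do not depend on it, until it is fixed in \S\ref{sec:finish}.

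\begin{theorem}\label{thm:gate}
Let $d\ge2$, and let $\ell,\delta,w>0$ satisfy
\begin{equation}\label{eq:cond}
\ell\ge C_0\log d\,,\qquad \delta\le\ell^{-4}\,,\qquad w\ge\ell\,,\qquad b:=\frac{\ell^2w}{\delta^3\sqrt d}\le\frac12\,.
\end{equation}
Then there are smooth even functions $z,F:\R^d\to\R$ with the following properties.
\begin{enumerate}
\item[(i)] $|z(0)|\le1$, $\|\nabla z\|\le1$, $\|\nabla^2z\|\le1$ and $\|\nabla^2F\|\le b$.
\item[(ii)] Every Gaussian $R=\N(m,\Sigma)$ with $\Sigma\preceq2I$ and $\tr\Sigma\ge\ell\delta^2d$ satisfies $R(z>w)\le e^{-\ell^2/5}$.
\item[(iii)] The measure $\pi_0\propto e^{-V_0}$, where $V_0:=\frac12\|\cdot\|^2-F$, satisfies $\pi_0(z<2w)\le e^{-\ell}$.
\end{enumerate}
\end{theorem}

The proof is in \S\ref{sec:gateproof}. We call $\{z>w\}$ the \emph{gate}, and we call a Gaussian \emph{wide} if $\tr\Sigma\ge\ell\delta^2d$ and \emph{narrow} otherwise.

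The uniformity in $\Sigma$ is what requires a generic function. For the separable choice $z\propto\sum_i\cos(x_i/\delta)$, a Gaussian could enter the gate by freezing a small fraction of the coordinates and leaving the rest free.

\section{Proof of the main theorems}\label{sec:proof}

\subsection{The common framework}\label{sec:frame}

Fix $\ell\ge C_0\log d$, and fix $b$ with $\ell^{19}/\sqrt d\le b\le\frac12$. Set
\begin{equation}\label{eq:params}
\delta:=\Bigl(\frac{\ell^3}{b\sqrt d}\Bigr)^{1/p}\,,\qquad w:=\ell\,\delta^{3-p}\,.
\end{equation}
Then \eqref{eq:cond} holds with this value of $b$, and
\begin{equation}\label{eq:delta}
(b^2d)^{1/p}/\ell^2\le\delta^{-2}\le d\,.
\end{equation}
Let $z,F,V_0,\pi_0$ be given by Theorem~\ref{thm:gate}. We have $\frac12I\preceq\nabla^2V_0\preceq\frac32I$, and $V_0$ is minimized at $0$ because it is even. Fix a smooth function $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

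All of our instances have the form
\begin{equation}\label{eq:split}
f=\frac a2\,\|\cdot\|^2-F\,,\qquad g_\theta=\frac{1-a}2\,\|\cdot\|^2-\Psi_\theta\,,\qquad\pi_\theta\propto e^{\Psi_\theta}\pi_0\,.
\end{equation}
Here $a\le\frac12$, the parameter $\theta$ is random, and $\Psi_\theta$ is bounded, nonnegative and zero outside the gate.

Since $\alpha_f\ge a-b$, every admissible $H$ satisfies $H+(1-a)I\succeq\frac12I$. Hence each query specifies a Gaussian $R=\N(m,\Sigma)$ with $\Sigma\preceq2I$, and the answer has law $R_\theta\propto e^{\Psi_\theta}R$. For the RGO, $\Sigma$ is a multiple of the identity. The choice of $w$ ensures that
\begin{equation}\label{eq:leak}
\|\Sigma\|/w^2\le2\delta^2\qquad\text{for every narrow query.}
\end{equation}
Indeed, for the RGO we have $\|\Sigma\|<\ell\delta^2$ and $w=\ell$, while for the QTO we have $\|\Sigma\|\le2$ and $w=\ell/\delta$. This is the only place where the two oracles differ. A narrow anisotropic query can have unit variance along $\nabla z$, so the gate must open more gradually.

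\begin{lemma}[One call]\label{lem:one}
If $0\le\Psi_\theta\le K$, then
\[
\KL(R\|R_\theta)\le\min\Bigl\{K,\ \ e^KR(\Psi_\theta>0),\ \ \frac12\sup_x\nabla\Psi_\theta(x)^\T\Sigma\,\nabla\Psi_\theta(x)\Bigr\}\,.
\]
\end{lemma}
\begin{proof}
The divergence equals $\log\E_Re^{\Psi_\theta}-\E_R\Psi_\theta$. The first bound is immediate, and the second follows from $\log t\le t-1$. The third is Herbst's bound for $\xi\mapsto\Psi_\theta(m+\Sigma^{1/2}\xi)$ under the standard Gaussian.
\end{proof}

\begin{lemma}[Many calls]\label{lem:many}
Suppose that $\E_\theta\KL(R\|R_\theta)\le\iota$ for every query $R$. Consider an algorithm that makes at most $N$ calls and whose other inputs do not depend on $\theta$. Let $P_\theta$ be its output law on $g_\theta$, and let $P_0$ be its output law when $\Psi_\theta$ is replaced by $0$. Then $\E_\theta\TV(P_0,P_\theta)\le\sqrt{N\iota/2}$.
\end{lemma}
\begin{proof}
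By data processing and the chain rule, $\KL(P_0\|P_\theta)$ is at most the expected sum of $\KL(R\|R_\theta)$ over the queries of the run with $\Psi=0$. That run is independent of $\theta$, so $\E_\theta\KL(P_0\|P_\theta)\le N\iota$. Now apply the inequalities of Pinsker and Jensen.
\end{proof}

\subsection{The hidden well}

Let $k\ge6$ be an integer, and assume that $\ell\ge C_0\,(k+\log d)$. Fix a smooth function $\omega:\R/\mathbb Z\to[0,1]$ that equals $1$ on $[0,\frac12]$, vanishes outside $[-\frac1\ell,\frac12+\frac1\ell]$, and satisfies $|\omega'|\le C\ell$ and $|\omega''|\le C\ell^2$. Put $B(u):=\prod_{j=1}^k\omega(u_j)$. Then $\|\nabla B\|\le C\ell\sqrt k$ and $\|\nabla^2B\|\le C\ell^2k$.

Let $\theta=(U,\varphi)$, where $U$ is a uniformly random $k\times d$ matrix with orthonormal rows, and $\varphi$ is independent and uniform on the torus $(\R/\mathbb Z)^k$. Define
\[
u_\theta(x):=\ell\,Ux+\varphi\,,\qquad\Psi_\theta(x):=(k\log2)\,B(u_\theta(x))\,\chi\bigl(z(x)/w\bigr)\,,\qquad S_\theta:=\{B\circ u_\theta>0\}\,.
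\]
Let $Q^+:=[-\frac2\ell,\frac12+\frac2\ell]^k$. For every fixed $x$, the point $u_\theta(x)$ is uniform on the torus conditionally on $U$. Therefore
\begin{equation}\label{eq:hit}
\mathbb P(x\in S_\theta\mid U)\le\mathbb P(u_\theta(x)\in Q^+\mid U)=2^{-k}\,(1+8/\ell)^k\le1.1\cdot2^{-k}\,.
\end{equation}

\begin{lemma}\label{lem:valid}
For every $\theta$, we have $\|\nabla^2\Psi_\theta\|\le\ell^6$, the measure $\pi_\theta$ satisfies $\mathrm{LSI}(2^{k+1})$, and $0$ is the unique minimizer of $f+g_\theta$. With probability at least $0.87$, the parameter $\theta$ is \emph{good}, meaning that $\pi_\theta(S_\theta)\ge\frac13$ and $\pi_0\le11\,\pi_\theta$.
\end{lemma}
\begin{proof}
The product rule and Theorem~\ref{thm:gate}(i) give $\|\nabla^2\Psi_\theta\|\le Ck^2\ell^4\le\ell^6$. The measure $\pi_0$ satisfies $\mathrm{LSI}(2)$ and $0\le\Psi_\theta\le k\log2$, so the Holley--Stroock bound gives the LSI.

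If $\Psi_\theta(x)>0$, then $z(x)>\ell$, and so $\|x\|>\ell-1$. For such $x$,
\[
V_0(x)-\Psi_\theta(x)\ge V_0(0)+\tfrac14(\ell-1)^2-k>V_0(0)\,.
\]
This identifies the minimizer.

We next show that the well has enough mass. Fix $U$. Since $\E_{\pi_0}\nabla V_0=0$ and $\nabla^2V_0\preceq\frac32I$, the KL divergence from $\pi_0$ to its translate by $y$ is at most $\frac34\|y\|^2$. Take $y=U^\T t/\ell$ with $t\in[0,1]^k$. By Pinsker's inequality, the law of $\ell UX\bmod1$, for $X\sim\pi_0$, is within $\sqrt k/\ell\le\ell^{-1/2}$ in total variation of each of its translates on the torus. Averaging over $t$, it is within $\ell^{-1/2}$ of the uniform law.

Let $\lambda$ be the part of this law that comes from $\{z\ge2w\}$. By Theorem~\ref{thm:gate}(iii),
\[
\|\lambda-\mathrm{Unif}\|_{L^1}\le2\ell^{-1/2}+e^{-\ell}\le\tfrac1{100}\,.
\]
The set $W_\theta:=\{u_\theta\in[0,\frac12]^k,\ z\ge2w\}\subseteq S_\theta$ has $\pi_0(W_\theta)=\lambda([0,\frac12]^k-\varphi)$. By Fubini's theorem, $\E_\varphi|\pi_0(W_\theta)-2^{-k}|\le2^{-k}/100$. Hence $\pi_0(W_\theta)\ge2^{-k-1}$ with probability at least $0.98$. We have $e^{\Psi_\theta}=2^k$ on $W_\theta$ and $e^{\Psi_\theta}=1$ outside $S_\theta$. On this event, therefore, $\pi_\theta(S_\theta)\ge\frac{1/2}{1/2+1}=\frac13$.

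Finally, \eqref{eq:hit} and Markov's inequality give $\pi_0(S_\theta)\le10\cdot2^{-k}$ with probability at least $0.89$. In that case $\E_{\pi_0}e^{\Psi_\theta}\le11$, and so $\pi_0\le11\,\pi_\theta$.
\end{proof}

\subsection{The information in one call}

The next bound contains both factors of the final result. The factor $2^{-k}$ is the chance of looking in the right place, and $\delta^2$ is what a query learns there.

\begin{lemma}\label{lem:info}
Every query $R$ satisfies $\E_\theta\KL(R\|R_\theta)\le2\,\ell^{10}\,2^{-k}\delta^2$.
\end{lemma}
\begin{proof}
By \eqref{eq:delta}, $2^{-k}\delta^2\ge e^{-\ell/C_0}$. If $R$ is wide, Lemma~\ref{lem:one} and Theorem~\ref{thm:gate}(ii) bound the divergence by $2^ke^{-\ell^2/5}$, which suffices.

Let $R$ be narrow. Each row $U_j$ is uniform on the sphere. For a unit vector $e$, the even moments of $\sqrt d\,\ip{U_j}e$ are at most those of a standard Gaussian, so $\E\exp(d\,\ip{U_j}e^2/4)\le\sqrt2$. The ratio $U_j^\T\Sigma U_j/\tr\Sigma$ is a convex combination of terms $\ip{U_j}e^2$. Jensen's and Markov's inequalities therefore show that the event
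\[
\mathcal E:=\bigl\{U_j^\T\Sigma U_j\le4\ell^2\delta^2\ \text{ for all }j\bigr\}
\]
has probability at least $1-\sqrt2\,ke^{-\ell}$. Outside $\mathcal E$, we bound the divergence by $k$. On $\mathcal E$, there are two cases.

\emph{Case 1: $u_\theta(m)\notin Q^+$.} For $X\sim R$ to lie in $S_\theta$, one particular coordinate of $\ell U(X-m)$ must have absolute value at least $1/\ell$. This coordinate is a centered Gaussian with variance at most $4\ell^4\delta^2\le4\ell^{-4}$. By Lemma~\ref{lem:one}, the divergence is at most $2^{k+1}e^{-\ell^2/8}$.

\emph{Case 2: $u_\theta(m)\in Q^+$.} By \eqref{eq:hit}, this case has probability at most $1.1\cdot2^{-k}$. We have
\[
\nabla\Psi_\theta=(k\log2)\,\bigl(\chi\,\ell\,U^\T\nabla B+B\,\chi'\,\nabla z/w\bigr)\,,
\]
and $\|U\Sigma U^\T\|\le4k\ell^2\delta^2$ on $\mathcal E$. Using \eqref{eq:leak},
\[
\nabla\Psi_\theta^\T\Sigma\,\nabla\Psi_\theta\le Ck^2\,\bigl(\ell^2\cdot\ell^2k\cdot k\ell^2\delta^2+\|\Sigma\|/w^2\bigr)\le\ell^{10}\delta^2\,.
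\]
By Lemma~\ref{lem:one}, the divergence is at most $\ell^{10}\delta^2$.

Adding the three contributions, the expectation is at most
\[
\sqrt2\,k^2e^{-\ell}+2^{k+1}e^{-\ell^2/8}+1.1\cdot2^{-k}\ell^{10}\delta^2\le2\,\ell^{10}\,2^{-k}\delta^2\,.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:master}
Suppose that an algorithm, given $f$, $\pi_0$ and $x_*=0$, has total variation error at most $\frac1{10}$ and makes at most $n$ calls in expectation for every good $\theta$. Then
\[
n\ge c\,2^k\,(b^2d)^{1/p}/\ell^{12}\,.
\]
\end{prop}
\begin{proof}
Stop the algorithm, with an arbitrary output, if it attempts more than $30n$ calls. For good $\theta$, the stopped algorithm satisfies $P_\theta(S_\theta)\ge\frac13-\frac1{10}-\frac1{30}=\frac15$. Thus $\E_\theta P_\theta(S_\theta)\ge0.17$. On the other hand, $P_0$ does not depend on $\theta$, so \eqref{eq:hit} gives $\E_\theta P_0(S_\theta)\le0.02$. Lemmas~\ref{lem:many} and~\ref{lem:info} now yield
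\[
0.15^2\le30n\,\ell^{10}\,2^{-k}\delta^2\,,
\]
and \eqref{eq:delta} completes the proof.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main}, \ref{thm:weak} and~\ref{thm:slc}}\label{sec:finish}

Composing $f$ and $g$ with the map $x\mapsto\sqrt s\,x$ multiplies their Hessians by $s$ and divides the LSI constant by $s$. It does not change the cost of sampling.

For Theorems~\ref{thm:main} and~\ref{thm:weak}, take $\ell:=3C_0\log(\kappa d)$. Given $s$, let $k$ be the largest integer with $2^{k+1}\le s/\alpha$, so that the rescaled targets satisfy $\mathrm{LSI}(1/\alpha)$. In both proofs we have $\kappa/\ell^{20}\le s/\alpha\le\kappa\sqrt d$. The hypothesis on $\min(\kappa,d)$ then guarantees that $k\ge6$, $\ell\ge C_0\,(k+\log d)$ and $\sqrt d\ge\ell^{20}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $b=\frac12$ and $a=-2\ell^6$ in \eqref{eq:split}. By Lemma~\ref{lem:valid}, $\ell^6I\preceq\nabla^2g_\theta\preceq4\ell^6I$. Also, $f$ is $4\ell^6$-smooth. Rescale with $s=\beta/(4\ell^6)$. The instances with good $\theta$ then belong to the class, and $2^k\ge c\kappa/\ell^6$. Proposition~\ref{prop:master} gives a cost of at least $c\,\kappa d^{1/p}/\ell^{18}$.
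\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Take $s=\rho/\ell^{20}$ and $a=b=\frac12\min(1,\beta/s)$. Since $\rho\le\beta\sqrt d$, we have $b\sqrt d\ge\frac12\ell^{20}\ge\ell^{19}$, as \S\ref{sec:frame} requires. After rescaling, $0\preceq\nabla^2f\preceq2bs\,I\preceq\beta I$ and $\nabla^2g_\theta\succeq-s\ell^6I\succeq-\rho I$. Moreover, $b\ge\beta/(2\rho)$ and $2^k\ge c\rho/(\alpha\ell^{20})$. Proposition~\ref{prop:master} gives a cost of at least
\[
\frac c{\ell^{32}}\,\frac\rho\alpha\,\Bigl(\frac{\beta^2d}{\rho^2}\Bigr)^{1/p}=\frac c{\ell^{32}}\,\kappa\,d^{1/p}\,(\rho/\beta)^{1-2/p}\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slc}]
Take $\ell=C_0\log d$, $b=\frac18$ and $a=\frac14$. Let $\theta$ be a uniform unit vector, and replace the well by the gentle perturbation
\[
\Psi_\theta(x):=c_1\,\bigl(1+\sin\ip\theta x\bigr)\,\chi\bigl(z(x)/w\bigr)\,.
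\]
Choose the universal constant $c_1>0$ so that $\|\nabla^2\Psi_\theta\|\le\frac14$ and $\Psi_\theta\le\log2$. Then $f$ and $g_\theta$ belong to the class, and $\pi_0\le2\pi_\theta$. Also $x_*=0$, because $f+g_\theta$ is strongly convex and agrees with $V_0$ near the origin.

A wide query has $\KL(R\|R_\theta)\le2e^{-\ell^2/5}$. For a narrow query, Lemma~\ref{lem:one} and \eqref{eq:leak} give
\[
\E_\theta\KL(R\|R_\theta)\le C\,\bigl(\tr\Sigma/d+\|\Sigma\|/w^2\bigr)\le C\ell\delta^2\,.
\]
So Lemma~\ref{lem:many} applies with $\iota=C\ell\delta^2$.

Write $T=\ip\theta X$, and abbreviate $\chi(z(X)/w)$ to $\chi$. Integration by parts under $\pi_0$ gives
\[
2\,\E\cos2T=\E[\sin(2T)\,\partial_\theta V_0]\,,\qquad\E(\partial_\theta V_0)^2=\E\,\partial_\theta^2V_0\le\tfrac98\,.
\]
Hence $\E_{\pi_0}\sin^2T\ge0.23$, and Theorem~\ref{thm:gate}(iii) gives $\E_{\pi_0}[\chi\sin^2T]\ge\frac15$. Since $\pi_0$ and $z$ are even,
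\[
\E_{\pi_\theta}\sin T=\frac{\E_{\pi_0}[e^{c_1\chi}\sin T\,\sinh(c_1\chi\sin T)]}{\E_{\pi_0}e^{\Psi_\theta}}\ge\frac{c_1}{10}\,.
\]

Let $\varepsilon_0=c_1/100$. Take an $\varepsilon_0$-sampler of cost $n$, and stop it if it attempts more than $n/\varepsilon_0$ calls. Its error is now at most $2\varepsilon_0$, so $\E_{P_\theta}\sin T\ge0.06\,c_1$ for every $\theta$. However, $\E_\theta\E_{P_0}\sin T=0$ by the symmetry $\theta\mapsto-\theta$. Thus $\E_\theta\TV(P_0,P_\theta)\ge0.03\,c_1$. Lemma~\ref{lem:many} and \eqref{eq:delta} give $n\ge c/(\ell\delta^2)\ge c\,d^{1/p}/\ell^3$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

We recall the algorithm of \cite{LC26}. Each of its $K$ outer steps draws $y\sim\N(x,hI)$ and then approximately samples from $\nu_y:=\mathrm{RGO}_{f+g,h,y}$. To do so, it runs $J$ steps of the lazy independent Metropolis--Hastings chain whose proposal and initial law are $\mu_y:=\mathrm{RGO}_{g,h,y-h\nabla f(y)}$. We have $\mu_y\propto e^\Delta\nu_y$, where
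\[
\Delta(x):=f(x)-f(y)-\ip{\nabla f(y)}{x-y}\,.
\]
As in \cite{LC26}, the point is that $\Delta$ concentrates. We replace their estimate on the proximal gradient step by one that uses neither convexity nor the mode.

Let $\zeta\in(0,\frac1{10})$ and $D:=d+\log(M/\zeta)$. With $c$ small, set
\[
h:=c\,\big/\bigl(\rho+\beta\sqrt{D\log(1/\zeta)}\bigr)\,,\qquad J:=\lceil15\log(1/\zeta)\rceil\,.
\]

\paragraph{Localization}
Call $y$ \emph{typical} if $\int e^{\|x-y\|^2/(4h)}\,\nu_y(\mathrm dx)\le e^D$. At stationarity this integral has mean $2^{d/2}$. The ideal chain, which samples $\nu_y$ exactly, stays $M$-warm. So each of its points $y$ is typical with probability at least $1-\zeta$.

Fix a typical $y$, and let $\mathcal B:=\{x:\|x-y\|^2\le24hD\}$. Then $\nu_y(\mathcal B^{\mathsf c})\le e^{-5D}\le\zeta$. Since $\beta h\le\frac14$, we have $|\Delta|\le\|x-y\|^2/(8h)$. Two applications of Jensen's inequality give $\E_{\nu_y}\|x-y\|^2\le4hD$ and $\E_{\nu_y}e^\Delta\ge e^{-D/2}$. Consequently $\mu_y(\mathcal B^{\mathsf c})\le e^{D/2}\,e^D\,e^{-3D}\le\zeta$.

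\paragraph{Concentration}
Let $\mu'$ and $\nu'$ be $\mu_y$ and $\nu_y$ conditioned on $\mathcal B$. Since $\rho h\le\frac12$, the measure $\mu'$ is $\frac1{2h}$-strongly log-concave. The function $\Delta$ is $\beta\sqrt{24hD}$-Lipschitz on $\mathcal B$. So under $\mu'$, the centered variable $\bar\Delta:=\Delta-\E_{\mu'}\Delta$ is sub-Gaussian with variance proxy
\[
\sigma^2=48\beta^2h^2D\le\frac1{10\log(1/\zeta)}\,.
\]
Hence $\mu'(|\bar\Delta|>1)\le2\zeta^5$. Jensen's inequality gives $\nu'\le e^{-\bar\Delta}\mu'$, and then the Cauchy--Schwarz inequality gives $\nu'(|\bar\Delta|>1)\le e^{\sigma^2}\sqrt{2\zeta^5}\le\zeta$. Thus $E:=\mathcal B\cap\{|\bar\Delta|\le1\}$ has mass at least $1-2\zeta$ under both $\mu_y$ and $\nu_y$.

\paragraph{Error analysis}
With probability at least $1-2(J+1)\zeta$, all $J+1$ draws from $\mu_y$ lie in $E$. Conditionally on this event, the inner chain is the one associated with $\mu_y(\cdot\mid E)$ and $\nu_y(\cdot\mid E)$. The density of the latter with respect to the former is at most $e^2$. So the kernel dominates $\frac12e^{-2}\,\nu_y(\cdot\mid E)$, as in \cite{MT96}, and its error after $J$ steps is at most $(1-\frac12e^{-2})^J\le\zeta$. The inner loop therefore has error at most $CJ\zeta$ for typical $y$.

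Couple the algorithm with the ideal chain until they first disagree. This happens within $K$ steps with probability at most $CKJ\zeta$. By \cite[Theorem~4]{CCSW22}, each ideal step contracts $\chi^2(\cdot\|\pi)$ by the factor $(1+\alpha h)^{-2}$. The total error is thus at most
\[
CKJ\zeta+\sqrt M\,(1+\alpha h)^{-K}\,.
\]
Take $K=\lceil C(\alpha h)^{-1}\log(M/\varepsilon)\rceil$, and let $1/\zeta$ be a sufficiently large polynomial in $dM(\beta+\rho)/(\alpha\varepsilon)$. The error is then at most $\varepsilon$, and the number of evaluations is $\mathcal O(KJ)$. \qed

\section{Proof of Theorem~\ref{thm:gate}}\label{sec:gateproof}

\subsection{Preliminaries on Gaussian processes}

We use the following standard facts \cite[Chapters~5--8]{Ver18}, together with Gaussian concentration for Lipschitz functions. Below, $(X_t)_{t\in\mathcal T}$ is a centered Gaussian process.
\begin{itemize}
\item \emph{Dudley's bound.} Let $\mathcal T$ lie in a ball of radius $d^3$ in $\R^q$. Suppose that $\|X_t-X_{t'}\|_{L^2}\le d^3\|t-t'\|$ and $\|X_t\|_{L^2}\le v$, where $d^{-3}\le v\le1$. Then
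\begin{equation}\label{eq:dudley}
\E\sup_t|X_t|\le Cv\sqrt{q\log d}\,.
\end{equation}
This follows from the entropy integral, because the covering number at scale $\epsilon$ is at most $(Cd^6/\epsilon)^q$.
\item \emph{Sudakov's minoration.} If $n$ of the variables are pairwise at $L^2$ distance at least $\frac12$, then their maximum has expectation at least $c\sqrt{\log n}$.
\item \emph{The Hanson--Wright inequality.} If $s$ is uniform on $\{\pm1\}^d$ and $0\preceq\Sigma\preceq2I$, then $\mathbb P(s^\T\Sigma s\le\frac12\tr\Sigma)\le2e^{-c\tr\Sigma}$.
\end{itemize}

\subsection{The random field}

Set
\[
r:=\delta\sqrt d\,,\qquad\eta:=\delta/\sqrt\ell\,,\qquad A:=\ell w/\eta\,.
\]
By \eqref{eq:cond}, we have $2\le r\le\sqrt d$ and $\ell^2\le A\le\delta^2\sqrt d$. In particular, $d$ is large. With independent standard Gaussians $\xi_s$, define
\[
G(x):=2^{-d/2}\sum_{s\in\{\pm1\}^d}\xi_s\cos\bigl(\ip sx/r\bigr)\,,\qquad z:=\eta\,G\,,\qquad F:=A\,G\,.
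\]
These functions are smooth and even. They are $2\pi r$-periodic in each coordinate, so every supremum over $\R^d$ can be taken over $[0,2\pi r]^d$.

The three processes to which we apply \eqref{eq:dudley} have the form $2^{-d/2}\sum_s\xi_s\,a_s(t)$, where each $a_s$ is $d^3$-Lipschitz in $t$. They therefore satisfy its continuity hypothesis. We show that (i), (ii) and (iii) fail with probabilities at most $0.21$, $0.1$ and $0.02$. Some realization of $\xi$ then has all three properties.

\paragraph{Derivatives}
For a unit vector $e$ and a uniform sign vector $s$, we have $\E\ip se^2=1$ and $\E\ip se^4\le3$. Hence $\ip{\nabla G(x)}e$ and $e^\T\nabla^2G(x)\,e$ have standard deviations at most $1/r$ and $\sqrt3/r^2$. Apply \eqref{eq:dudley} with index $(x,e)\in\R^{2d}$, followed by Markov's inequality. With probability at least $0.8$,
\[
\sup_x\|\nabla G\|\le\frac{C\sqrt{\log d}}\delta\le\frac1\eta\,,\qquad\sup_x\|\nabla^2G\|\le\frac{C\sqrt{\log d}}{\delta r}\le\frac1{\eta r}\,.
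\]
Also, $|G(0)|\le10$ with probability at least $0.99$. Since $A/(\eta r)=b$, these bounds give (i).

\paragraph{Wide Gaussians}
For $R=\N(m,\Sigma)$,
\[
\E_RG=2^{-d/2}\sum_s\xi_s\cos\bigl(\ip sm/r\bigr)\exp\bigl(-s^\T\Sigma s/(2r^2)\bigr)\,.
\]
View this as a Gaussian process indexed by the pairs $(m,\Sigma)$ with $0\preceq\Sigma\preceq2I$ and $\tr\Sigma\ge\ell r^2$. By the Hanson--Wright inequality, its variance is at most
\[
\E_s\exp(-s^\T\Sigma s/r^2)\le e^{-\ell/2}+2e^{-c\ell}\le d^{-4}\,.
\]
The index has at most $2d^2$ coordinates, so \eqref{eq:dudley} bounds the expected supremum of $|\E_RG|$ by $C\sqrt{\log d}/d$. With probability at least $0.9$, we therefore have $|\E_Rz|\le1$ for all these $R$ simultaneously. If (i) also holds, then $z$ is $1$-Lipschitz, and Gaussian concentration gives
\[
R(z>w)\le e^{-(\ell-1)^2/4}\le e^{-\ell^2/5}\,.
\]
This is (ii). The failure of (i) has already been counted.

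\paragraph{The tilted measure}
Let $\gamma:=\N(0,I)$ and $Z:=\E_\gamma e^{AG}$. We claim that $\log Z\ge cA^2$ with probability at least $0.98$.

Put $\Gamma(y):=\prod_{j=1}^d\cos(y_j/r)$. A direct computation gives
\[
\E_\xi\bigl(G(x)-G(x')\bigr)^2=1+\tfrac12\,\Gamma(2x)+\tfrac12\,\Gamma(2x')-\Gamma(x-x')-\Gamma(x+x')\,.
\]
Let $x,x'$ be independent with law $\gamma$. Each of the four arguments of $\Gamma$ is then a centered Gaussian vector with independent coordinates of variance $2$ or $4$. Outside an event of probability $Ce^{-cd}$, each has at least $cd$ coordinates with absolute value in $[1,2]$. Since $r\ge2$ and $0\le\cos t\le e^{-t^2/2}$ for $|t|\le1$, each of the four values of $|\Gamma|$ is then at most $e^{-c/\delta^2}\le\frac1{10}$. So $G(x)$ and $G(x')$ are at $L^2$ distance at least $\frac12$.

Draw $x_1,\dots,x_n$ independently from $\gamma$, where $n:=\lceil e^{c_2A^2}\rceil$ and $c_2>0$ is a small universal constant. Since $A^2\le\delta^4d$, a union bound shows that all pairs are separated in this sense with probability at least $\frac12$. When they are, Sudakov's minoration applies. When they are not, we still have $\E_\xi\max_iG(x_i)\ge0$. By Jensen's inequality,
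\[
\E_\xi\log Z\ge\E\log\Bigl(\frac1n\sum_{i=1}^ne^{AG(x_i)}\Bigr)\ge\frac c2\,A\sqrt{\log n}-\log n\ge c'A^2\,,
\]
where $c'>0$ is universal once $c_2$ is small enough. The map $\xi\mapsto\log Z$ is $A$-Lipschitz. Hence $\log Z\ge c'A^2-3A\ge c'A^2/2$ with probability at least $0.98$, which proves the claim.

On this event, $z<2w$ means $G<2A/\ell$, and so
\[
\pi_0(z<2w)\le\frac{e^{2A^2/\ell}}Z\le e^{-c'A^2/4}\le e^{-\ell}\,.
\]
This is (iii). \qed

\section{Conclusion}

When $g$ is accessed through sampling oracles, composite sampling does not inherit the subpolynomial dimension dependence of the case $g=0$. Under an LSI, and for $\kappa$ and $d$ at least polylogarithmic in $\kappa d$, the linear dependence on $\kappa$ in \cite{LC26} is necessary. It must also be multiplied by a power of $d$, even if the algorithm may use arbitrary quadratic models of $f$. For $\beta\sqrt d$-weakly convex $g$, the full rate $\kappa\sqrt d$ is optimal up to logarithms.

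\paragraph{Limitations}
For convex $g$ we do not determine the exponent of $d$. Our results place it in $[\frac13,\frac12]$ for the RGO and in $[\frac14,\frac12]$ for the QTO. The product bound uses a target that is not log-concave, and for strongly log-concave targets we treat only constant $\kappa$. The lower bounds count calls to the oracle for $g$. They say nothing about the number of evaluations of $\nabla f$, and they do not apply if values, gradients, proximal maps or RGO normalizing constants of $g$ are also available. We have not optimized the logarithmic factors.

\end{document}
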